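# On the points at which a force can stop a mass in a viscous Burgers fluid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point mass is immersed in a viscous Burgers fluid on $(0,1)$, and the only control is an $L^2$ force on the mass. The interface is either fixed or carried by the mass. We ask at which points $\xi$ the mass and the fluid can be brought exactly to rest. Let $q_k$ be the denominators of the continued fraction of $\xi$. If $\xi$ is irrational and $\sum q_k^{-2}\log q_{k+1}<\infty$, then every $H^1_0$ state can be stopped at $\xi$, and small states can be stopped in short time. If $\xi$ is rational, or if the series diverges along the denominators satisfying an explicit sign condition, then no nonzero strong solution stops at $\xi$, whatever the time and the size of the force. This also happens at some points where the linearized system is null controllable in every time.

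## 1. Introduction and main results

Let $M>0$ and $\sigma\in\{0,1\}$. We study the system
$$
\partial_tw-\partial_x^2w+w\partial_xw=0,\qquad 0<t<T,\quad x\in(0,1)\setminus\{h(t)\},\tag{1.1}
$$
with the interface conditions
$$
w(t,h(t)\pm0)=v(t),\qquad M\dot v=[\partial_xw]+r(t),\qquad \dot h=\sigma v,\tag{1.2}
$$
and the boundary and initial conditions
$$
w(t,0)=w(t,1)=0,\qquad w(0,\cdot)=w_0,\qquad h(0)=h_0.\tag{1.3}
$$
Here $w$ is the velocity of the fluid, $v$ is the velocity of the mass, and $r$ is a force applied to the mass. For $\sigma=0$ this is the system of Imanuvilov [7], with unit coefficients and the Burgers nonlinearity. For $\sigma=1$ it is the free boundary model of Vázquez and Zuazua [17], which motivates [7].

In [7] the force $r$ is a datum, the control is distributed in the fluid, and the location of the mass plays no role. We remove the distributed control, use $r$ instead, and ask which locations still allow control.

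A *solution* always means a strong one: $0<h<1$ on $[0,T]$, $v\in H^1(0,T)$, $r\in L^2(0,T)$, $w\in C([0,T];H^1_0(0,1))$, and $\partial_tw,\partial_x^2w\in L^2$ on each side of the interface. A solution *stops at* $\xi\in(0,1)$ if
$$
w(T,\cdot)=0,\qquad h(T)=\xi .
$$
When $\sigma=0$ it is understood that $h_0=\xi$. For irrational $\xi$, let $p_k/q_k$ be the convergents of its continued fraction.

**Condition 1.** *The number $\xi$ is irrational and $\displaystyle\sum_k\frac{\log q_{k+1}}{q_k^2}<\infty$.*

**Theorem 1.1.** *Let $\sigma\in\{0,1\}$ and let Condition 1 hold.*

*(i) For every $T>0$ there is $\epsilon>0$ such that, if $\|w_0\|_{H^1_0}+|h_0-\xi|\le\epsilon$, then for some $r\in L^2(0,T)$ problem (1.1)–(1.3) has a solution which stops at $\xi$.*

*(ii) For arbitrary $w_0\in H^1_0(0,1)$ and $h_0\in(0,1)$, the same conclusion holds with a time $T$ depending on the data.*

For $\delta>0$, denote by $\mathcal N_\delta$ the set of integers $n\ge1$ such that
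$$
(2\sigma-1)\sin(\sqrt2\,\pi n\xi)\ge\delta,\qquad (2\sigma-1)\sin(\sqrt2\,\pi n(1-\xi))\ge\delta.\tag{1.4}
$$

**Condition 2.** *One of the following holds:*

*(a) $\xi$ is rational;*

*(b) $\xi$ is irrational and $\sum_kq_k^{-4}\log q_{k+1}=\infty$;*

*(c) $\xi$ is irrational and, for some $\delta>0$ and some integer $m\ge1$,*
$$
\sum_{k:\ mq_k\in\mathcal N_\delta}\frac{\log q_{k+1}}{q_k^2}=\infty .
$$

**Theorem 1.2.** *Let $\sigma\in\{0,1\}$, $T>0$, and let Condition 2 hold. Then the only solution which stops at $\xi$ is $w\equiv0$, $h\equiv\xi$.*

No smallness is assumed in Theorem 1.2. For example, once the fluid is in motion, no force on the mass can bring the system to rest with the mass at the centre of the pipe.

Condition 1 cannot be replaced by a weaker requirement on the size of the terms of the series:

**Corollary 1.3.** *Let $\sigma\in\{0,1\}$, $\gamma_k\ge0$ and $\sum\gamma_k=\infty$. There is a dense set of irrational $\xi\in(0,1)$ with $q_k^{-2}\log q_{k+1}=\gamma_k+O(q_k^{-1})$ at which no nonzero solution stops. If $\gamma_k\to0$, the system linearized at rest at such a point is nevertheless null controllable in every time, including the position when $\sigma=1$.*

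**Remark.** Conditions 1 and 2 are not exactly complementary. We do not decide the case of the Liouville numbers which satisfy neither, and we do not claim that the restriction (1.4) in (c) can be removed.

With controls acting on the fluid, local null controllability was proved in [6] and [10], and controllability to trajectories for $\sigma=0$ in [7]. The closest earlier work is that of Cîndea, Micu, Rovenţa and Tucsnak [3], who introduced the control by a force on the particle for $\sigma=1$. They stop the system at irrational algebraic points, hence arbitrarily near any target. Ramaswamy, Roy and Takahashi [14] made the time independent of the data. Theorem 1.2 shows that "arbitrarily near" cannot be improved to "at".

For the linear heat equation with a pointwise control, Dolecki [5] found the minimal time. It vanishes exactly when $q_k^{-2}\log q_{k+1}\to0$. Condition 1 asks for the summability of the same sequence. It is a parabolic counterpart of Brjuno's condition [2] in small divisor problems, whose optimality there is due to Yoccoz [18].

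For the Burgers equation driven by a spatially constant force, quadratic obstructions to local null controllability were found by Marbach [11] in small time and by Nguyen and Tran [13] in finite time. As in [4] and [13], we find the sign of a quadratic form by a Fourier–Laplace transform in time. To treat solutions of any size, we use modes of arbitrarily high order, which see only the last moments of the motion. The proof of Theorem 1.1 combines the frequency cutoff of Lebeau and Robbiano [9] with a quadratic iteration on shrinking time intervals. For iterations of this kind see [1], [12].

**Notations.** We write $[f]=f(h+0)-f(h-0)$ and
$$
\varepsilon_n=|\sin\pi n\xi|,\qquad \Lambda(N)=\max_{1\le n\le N}\log(1/\varepsilon_n).
$$
Positive constants $c,C$ may change from line to line. For irrational $\xi$ we have (see [8]) $q_{k+2}\ge2q_k$, $|q_k\xi-p_k|<1/q_{k+1}$, and $\operatorname{dist}(n\xi,\mathbb Z)>1/(2q_{k+1})$ for $1\le n<q_{k+1}$. In particular,
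$$
\Lambda(N)\le\log q_{k+1}\quad\text{for } 1\le N<q_{k+1}.\tag{1.5}
$$

## 2. Estimate at resonant frequencies

Throughout this section we fix a solution $w\not\equiv0$ which stops at $\xi$. We shift the time interval to $[-T,0]$ and continue the solution by rest for $t>0$. Constants may depend on this solution and on $\delta$, but not on $n$.

Set
$$
u_1(t,x)=w(t,x),\quad u_2(t,x)=-w(t,1-x),\quad \ell_1=\xi,\quad\ell_2=1-\xi,
$$
$$
\eta_1=-\eta_2=h-\xi,\qquad v_1=-v_2=v,\qquad h_j=\ell_j+\eta_j .
$$
Then $u_j$ solves the Burgers equation on $0<x<h_j(t)$ with boundary values $0$ and $v_j$, and $\dot\eta_j=\sigma v_j$. We make the Cole–Hopf substitution
$$
Z_j(t,x)=\exp\Big(-\frac12\int_0^xu_j(t,x')\,dx'+\frac12\int_t^0\partial_xu_j(t',0)\,dt'\Big)-1,\qquad a_j(t)=Z_j(t,h_j(t)).
$$
The functions $Z_j$ are bounded, vanish for $t\ge0$, and satisfy
$$
\partial_tZ_j=\partial_x^2Z_j,\qquad \partial_xZ_j(t,0)=0,\qquad \partial_xZ_j(t,h_j)=-\tfrac12(1+a_j)v_j.\tag{2.1}
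$$
The derivative of $\log(1+a_j)$ equals $-\frac12\partial_xu_j(t,h_j)+\frac{1-2\sigma}4v^2$. It belongs to $L^4(-T,0)$, because $|\partial_xu_j(t,h_j)|^2\le C\|u_j\|_{H^1}\|u_j\|_{H^2}$. Hence
$$
a_j\in C^{3/4}[-T,\infty),\qquad v\in C^{1/2}[-T,\infty).\tag{2.2}
$$
For $\lambda\ge0$ let
$$
G(\lambda)=\int_{-T}^0e^{\lambda t}(a_1^2+a_2^2+\eta_1^2)\,dt .
$$
We have $G>0$. Otherwise each $Z_j$ would solve the heat equation on $(0,\ell_j)$ with homogeneous boundary conditions and zero final value, and backward uniqueness would give $w\equiv0$.

**Proposition 2.1.** *Let $\delta>0$. For all sufficiently large $n\in\mathcal N_\delta$, with $\kappa=\pi n$ and $\lambda=\kappa^2$,*
$$
G(\lambda)\le C\kappa\,\varepsilon_n\,G(2\lambda)^{1/2}.\tag{2.3}
$$

We first study the heat operator on the line $s=-\lambda/2+i\omega$, $\omega\in\mathbb R$. Write $\zeta=\sqrt s=\alpha+i\beta$ with $\alpha\ge0$. Then
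$$
\beta^2=\frac{\kappa^2}2+\alpha^2,\qquad \omega=2\alpha\beta,\qquad \frac c\kappa\le\frac{1+\alpha}{|\zeta|}\le C.\tag{2.4}
$$

**Proposition 2.2.** *Let $\ell\in\{\ell_1,\ell_2\}$, let $n\in\mathcal N_\delta$ be large, and set $K(y)=\cosh(\zeta y)/(\zeta\sinh\zeta\ell)$. For all $\omega$, with norms in $L^2(0,\ell)$,*
$$
|K(\ell)|\le C|\zeta|^{-1},\qquad \|K'\|+|\zeta|\,\|K\|\le C(1+\alpha)^{-1/2},\tag{2.5}
$$
$$
\operatorname{Re}\Big[\Big(1+\frac{2\sigma\lambda}{\bar s}\Big)K(\ell)\Big]\ge c\,\frac{1+\alpha}{|\zeta|^2}.\tag{2.6}
$$
*If $U\in H^1(0,\ell)$, $B\in\mathbb C$ and $f_0,f_1\in L^2(0,\ell)$ satisfy*
$$
\int_0^\ell(sU\phi+U'\phi')\,dy=B\phi(\ell)+\int_0^\ell(f_1\phi'+f_0\phi)\,dy\qquad\forall\phi\in H^1(0,\ell),\tag{2.7}
$$
*then*
$$
U(\ell)=BK(\ell)+\int_0^\ell(f_1K'+f_0K)\,dy,\tag{2.8}
$$
$$
\frac{1+\alpha}{|\zeta|}\|U'\|\le C\Big(\frac{(1+\alpha)^{1/2}}{|\zeta|}|B|+\|f_1\|+\kappa^{-1}\|f_0\|\Big).\tag{2.9}
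$$

**Proof.** By complex conjugation we may assume $\beta>0$. If $\alpha\le\kappa^{1/4}$, then $0\le\beta-\kappa/\sqrt2\le\kappa^{-1/2}$, so (1.4) gives
$$
(2\sigma-1)\sin2\beta\ell\ge\delta/2.\tag{2.10}
$$
Consequently $2|\sinh\zeta\ell|^2=\cosh2\alpha\ell-\cos2\beta\ell\ge ce^{2\alpha\ell}$ for all $\omega$. This proves (2.5).

Let $\mu=2\sigma\lambda/|s|\in[0,4]$. Since $(1+2\sigma\lambda/\bar s)/\zeta=(\bar\zeta+\mu\zeta)/|\zeta|^2$, the left-hand side of (2.6) equals
$$
\frac1{|\zeta|^2}\cdot\frac{(1+\mu)\,\alpha\sinh2\alpha\ell+(\mu-1)\,\beta\sin2\beta\ell}{\cosh2\alpha\ell-\cos2\beta\ell}.
$$
If $\alpha\le\kappa^{1/4}$, then $\mu=0$ for $\sigma=0$ and $\mu\ge2$ for $\sigma=1$. By (2.10) the numerator is at least $\alpha\sinh2\alpha\ell+\delta\beta/2$, and (2.6) follows. If $\alpha\ge\kappa^{1/4}$, then $\beta\le2\alpha^4$ and $\alpha$ is large. The first term of the numerator then dominates, and (2.6) follows again.

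Taking $\phi=K$ in (2.7) gives (2.8). To prove (2.9), expand $U-BK$ in the functions $\cos\nu y$, where $\nu\in\{0,\pi/\ell,2\pi/\ell,\dots\}$. By (2.10), $|\beta-\nu|\ge c$ when $\alpha\le1$. Hence
$$
|s+\nu^2|=|\zeta-i\nu|\,|\zeta+i\nu|\ge c(1+\alpha)(|\zeta|+\nu),
$$
and therefore
$$
\frac{\nu}{|s+\nu^2|}\le\frac C{1+\alpha},\qquad \frac{\nu^2}{|s+\nu^2|}\le1+\frac{|s|}{|s+\nu^2|}\le\frac{C|\zeta|}{1+\alpha}.
$$
These bounds and (2.5) give (2.9). ∎

**Proof of Proposition 2.1.** The Cauchy–Schwarz inequality gives $G(\lambda)\le CG(2\lambda)^{1/2}$, so we may assume $\varepsilon_n\le1/2$.

**Step 1. The last moments of the motion.** Let $t_*$ be the smallest time such that
$$
|a_1|,\,|a_2|\le\kappa^{-6/5},\qquad|\eta_1|\le\kappa^{-27/10}\qquad\text{on }[t_*,\infty).\tag{2.11}
$$
Since $G>0$, we have $t_*>-T$ for large $n$. Thus one of these inequalities is an equality at $t_*$.

By (2.2), $|\dot\eta_1(t)|\le2\kappa^{-27/10}\theta^{-1}+C\theta^{1/2}$ for $t\ge t_*$ and $\theta>0$. Taking $\theta=\kappa^{-9/5}$, we obtain
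$$
|\dot\eta_1|\le C\kappa^{-9/10}\qquad\text{on }[t_*,\infty).\tag{2.12}
$$
By (2.2) and (2.12), the function which attains its bound at $t_*$ keeps at least half of its modulus on $[t_*,t_*+c\kappa^{-9/5}]$. It follows that $G(\lambda)\ge\kappa^{-C}\exp(\lambda t_*+c\kappa^{1/5})$. In particular,
$$
\lambda^4e^{\lambda t_*}=o(G(\lambda))\qquad\text{as }n\to\infty.\tag{2.13}
$$

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ for $t\le t_*$, $\chi=1$ for $t\ge t_*+1/\lambda$, and $\chi'\le C\lambda$. In the rest of the proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R,e^{\lambda t}dt)$. For functions of two variables they include integration in space.

**Step 2. A quadratic identity.** Set
$$
I_j(t)=e^{\lambda t}\int_0^{h_j(t)}Z_j\cos\kappa x\,dx,\qquad b_j=-\frac{v_j}2+\frac{2\sigma-1}2a_jv_j .
$$
By (2.1),
$$
\begin{aligned}
e^{-\lambda t}I_j'&=b_j\cos\kappa h_j+\kappa a_j\sin\kappa h_j\\
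&=\cos\kappa\ell_j\,\big(b_j\cos\kappa\eta_j+\kappa a_j\sin\kappa\eta_j\big)+O\big(\kappa\varepsilon_n(|a_j|+|\eta_j|)\big).
\end{aligned}
$$
Multiply by $\chi^2e^{\lambda t}/\cos\kappa\ell_j$, integrate, and add over $j=1,2$. Since $I_j=0$ for $t\ge0$, the left-hand sides contribute $O(e^{\lambda t_*})$. The terms $v_j\cos\kappa\eta_j$ cancel each other. Define
$$
g_j=\chi\,(v_j\cos\kappa\eta_j+2\kappa\sin\kappa\eta_j).
$$
Recalling that $\eta_j=0$ when $\sigma=0$, we obtain in both cases
$$
\big|\langle\chi a_1,g_1\rangle+\langle\chi a_2,g_2\rangle\big|\le Ce^{\lambda t_*}+C\kappa\varepsilon_nG(2\lambda)^{1/2}.\tag{2.14}
$$
We shall show that the two scalar products are negative up to negligible errors. We fix $j$ and drop it from the notation.

**Step 3. Reduction to a fixed interval.** Let $\hat f(s)=\int e^{-st}f(t)\,dt$, so that $\|f\|^2=\frac1{2\pi}\int|\hat f|^2d\omega$. Introduce the norms
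$$
\|f\|_-^2=\frac1{2\pi}\int\frac{|\hat f|^2}{|\zeta|}\,d\omega,\qquad \|f\|_*^2=\frac1{2\pi}\int\frac{1+\alpha}{|\zeta|^2}|\hat f|^2\,d\omega .
$$
By (2.4), $c\|f\|_*\le\|f\|_-\le C\kappa^{1/2}\|f\|_*$.

For a bounded function $\psi$ with finite Hölder seminorm $[\psi]_{3/4}$, we have
$$
\|\psi f\|_-\le C\big(\|\psi\|_{L^\infty}+\lambda^{-3/4}[\psi]_{3/4}\big)\|f\|_-.\tag{2.15}
$$
Indeed, with $F=e^{\lambda t/2}f$, the square of the dual norm is equivalent to
$$
\lambda^{1/2}\int|F|^2dt+\iint\frac{|F(t)-F(t')|^2}{|t-t'|^{3/2}}\,dt\,dt'.
$$
For this norm the estimate follows by splitting the double integral at $|t-t'|=1/\lambda$. Duality gives (2.15).

Put
$$
\rho=\frac\ell{\ell+\eta},\qquad L=-\log\rho,\qquad \tilde Z(t,y)=Z(t,y/\rho),\qquad U=\chi\tilde Z,\qquad 0<y<\ell .
$$
Then $\partial_t\tilde Z=\rho^2\partial_y^2\tilde Z+\dot Ly\,\partial_y\tilde Z$, and $U$ has compact support in time. Hence $\hat U$ satisfies (2.7) with data $\hat B,\hat f_1,\hat f_0$, where
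$$
B=-\tfrac12\rho(1+a)\chi v,\qquad f_1=(1-\rho^2)\partial_yU,\qquad f_0=\dot Ly\,\partial_yU+\chi'\tilde Z .
$$
These expressions and $g$ vanish for $t<t_*$. Where $a$ and $\eta$ occur as coefficients, we may therefore freeze them for $t<t_*$ at their values at $t_*$. The bounds (2.11) and (2.12) then hold on all of $\mathbb R$.

Set
$$
V=\chi v+\chi'\eta,\qquad g^0=V+2\lambda\chi\eta,\qquad R=\|V\|_*+\lambda^2e^{\lambda t_*/2}.
$$
The number $R$ is the same for both values of $j$. Since $\widehat{\chi\eta}=\sigma\hat V/s$ and $|s|\ge\lambda/2$, we have
$$
\hat g^0=(1+2\sigma\lambda/s)\hat V,\qquad \|\lambda\chi\eta\|_-\le2\|V\|_- .
$$
Moreover $\|\chi'\eta\|+\|\chi'\tilde Z\|\le C\kappa^{-3}R$.

Up to bounded multiples of $\chi'\eta$, the functions $B+V/2$ and $g-g^0$ are respectively
$$
\tfrac12\big(1-\rho(1+a)\big)V\qquad\text{and}\qquad(\cos\kappa\eta-1)V+2\Big(\frac{\sin\kappa\eta}{\kappa\eta}-1\Big)\lambda\chi\eta .
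$$
The three coefficients here are $O(\kappa^{-6/5})$ and have bounded $C^{3/4}$ seminorms. So (2.15) gives
$$
\|B+V/2\|_-+\|g-g^0\|_-\le C\kappa^{-7/10}R,\qquad \|B\|_*+\|g\|_*\le CR.\tag{2.16}
$$

Let $\mathcal D$ be the Fourier multiplier with symbol $(1+\alpha)/|\zeta|$. By (2.9), (2.11), (2.12) and (2.16),
$$
\|\mathcal D\partial_yU\|\le CR+C\kappa^{-19/10}\|\partial_yU\| .
$$
The last term is absorbed by means of (2.4). Define $Y$ by $\hat Y=\hat g\,\overline K$. Using also (2.5), we get
$$
\|\mathcal D\partial_yU\|+\|\mathcal D\partial_yY\|+\kappa\|\mathcal DY\|\le CR.\tag{2.17}
$$
In particular,
$$
\|\partial_yU\|+\|\partial_yY\|\le C\kappa R,\qquad\|Y\|\le CR.\tag{2.18}
$$
Since $U(t,\ell)=\chi a$, it follows from (2.8), (2.5) and (2.18) that $\|\chi a\|\le CR$. Also $\|\chi\eta\|\le\|V\|_*$. The times $t\le t_*+1/\lambda$ contribute $O(e^{\lambda t_*})$ to $G(\lambda)$. Thus
$$
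G(\lambda)\le CR^2.\tag{2.19}
$$

**Step 4. The sign.** By (2.8) and Plancherel's theorem,
$$
\langle\chi a,g\rangle=\frac1{2\pi}\int\hat B\,\overline{\hat g}\,K(\ell)\,d\omega+\langle f_1,\partial_yY\rangle+\langle\chi'\tilde Z,Y\rangle+\langle\dot Ly\,\partial_yU,Y\rangle.\tag{2.20}
$$
In the first term replace $B$ by $-V/2$ and $g$ by $g^0$. By (2.5) and (2.16), the error is at most $C\kappa^{-7/10}\kappa^{1/2}R^2=C\kappa^{-1/5}R^2$. By (2.6), the real part of the resulting term is at most $-c\|V\|_*^2$. By (2.18), the second and third terms are $O(\kappa^{-7/10}R^2)$.

In the last term, split $\partial_yU$ and $Y$ into a low part, with $|\omega|\le\kappa^{3/2}$, and a high part. For $|\omega|\ge\kappa^{3/2}$, (2.4) gives $(1+\alpha)/|\zeta|\ge c\kappa^{-1/2}$. So by (2.17) the high parts of $\partial_yU$ and $Y$ have norms at most $C\kappa^{1/2}R$ and $C\kappa^{-1/2}R$. The products containing a high part therefore contribute at most
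$$
C\|\dot L\|_{L^\infty}\,\kappa^{1/2}R^2\le C\kappa^{-2/5}R^2 .
$$
In the product of the two low parts, attach the factor $e^{\lambda t/2}$ to each and integrate by parts in $t$. Both factors have spectrum in $|\omega|\le\kappa^{3/2}$, so this product contributes at most
$$
C\|L\|_{L^\infty}\,\kappa^{3/2}\,\|\partial_yU\|\,\|Y\|\le C\kappa^{-1/5}R^2 .
$$
We have proved that
$$
-\langle\chi a_j,g_j\rangle\ge c\|V\|_*^2-C\kappa^{-1/5}R^2,\qquad j=1,2.
$$
Inserting this in (2.14), we obtain for large $n$
$$
R^2\le C\lambda^4e^{\lambda t_*}+C\kappa\varepsilon_nG(2\lambda)^{1/2}.
$$
Together with (2.19) and (2.13), this is (2.3). ∎

## 3. Proof of Theorem 1.2

Suppose that a solution $w\not\equiv0$ stops at $\xi$. With $G$ as in Section 2, set
$$
\Gamma(\lambda)=-\frac1\lambda\log\frac{G(\lambda)}{G(0)} .
$$
Then $0\le\Gamma\le T$, and $\Gamma$ is nonincreasing by Hölder's inequality. For large $n\in\mathcal N_\delta$, Proposition 2.1 shows that $\varepsilon_n>0$ and
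$$
\frac{\log(1/\varepsilon_n)}{\pi^2n^2}\le\Gamma(\pi^2n^2)-\Gamma(2\pi^2n^2)+\frac{C\log n}{n^2}.
$$
Call a sequence *sparse* if the number of its terms in $[x,2x]$ is bounded uniformly in $x>0$. Since $\Gamma$ is monotone and bounded,
$$
\sum_k\frac{\log(1/\varepsilon_{n_k})}{n_k^2}<\infty\quad\text{for every sparse sequence of sufficiently large }n_k\in\mathcal N_\delta.\tag{3.1}
$$

The partial quotients of $1/\sqrt2$ are bounded. So for every $H\ge1$ this number has a convergent with denominator between $cH$ and $H$. It follows that
$$
\text{as $m$ runs over any $H$ consecutive integers, the numbers $m/\sqrt2$ are $C/H$-dense modulo }1.\tag{3.2}
$$
Let $0<p<q$ be integers and $H=C_1q$. By (3.2), among any $H$ consecutive integers there is an $m$ such that $m/\sqrt2$ is within $C/H$ of $(2\sigma-1)/(2q)$ modulo $1$. For this $m$,
$$
(2\sigma-1)\sin(\sqrt2\,\pi mp)\ \text{ and }\ (2\sigma-1)\sin(\sqrt2\,\pi m(q-p))\ \text{ are at least }\ \sin\frac{\pi p}q-\frac{2\pi C}{C_1}.\tag{3.3}
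$$
Fix the integer $C_1$ so large that $2\pi C/C_1\le\frac14\sin\pi\xi$. We now go through the three cases of Condition 2. In the first two we take $\delta=\frac12\sin\pi\xi$.

**Case (a).** Let $\xi=p/q$. By (3.3), the set $\mathcal N_\delta$ contains arbitrarily large multiples $n=mq$. For these $\varepsilon_n=0$, which is a contradiction.

**Case (b).** The indices with $q_{k+1}<q_k^2$ contribute a convergent series, so we discard them. For each remaining large $k$, choose $m_k\in[C_1q_k,2C_1q_k]$ satisfying (3.3) with $p=p_k$, $q=q_k$, and put $n_k=m_kq_k$. This sequence is sparse, and
$$
|n_k\xi-m_kp_k|\le 2C_1q_k/q_{k+1}\to0 .
$$
Hence, for large $k$, we have $n_k\in\mathcal N_\delta$ and $\log(1/\varepsilon_{n_k})\ge\frac13\log q_{k+1}$. Since $n_k\le2C_1q_k^2$, this contradicts (3.1).

**Case (c).** The numbers $n_k=mq_k$ belonging to $\mathcal N_\delta$ form a sparse sequence, and $\varepsilon_{n_k}\le\pi m/q_{k+1}$. This contradicts (3.1) as well. ∎

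## 4. Proof of Theorem 1.1

We shall prescribe the velocity $v\in H^1$, solve the Dirichlet problems on the two sides of the mass, and then define
$$
r=M\dot v-[\partial_xw]\in L^2 .
$$
In this section the constants depend only on $\xi$. Let $\varphi$ be the function which is affine on $[0,\xi]$ and on $[\xi,1]$, with $\varphi(0)=\varphi(1)=0$ and $\varphi(\xi)=1$. For $0<\tau\le1$, let $X_\tau$ be the space of functions $z\in C([0,\tau];H^1_0(0,1))$ with finite norm
$$
\|z\|_{X_\tau}=\sup_t\|z(t)\|_{H^1_0}+\|\partial_tz\|_{L^2}+\|\partial_y^2z\|_{L^2(y\ne\xi)}+\|z(\cdot,\xi)\|_{H^1(0,\tau)} .
$$
We start with the linearized problem, in which we remove only finitely many modes.

**Proposition 4.1.** *Let $\xi$ be irrational, $0<\tau\le1$, $N\ge1$, $z_0\in H^1_0(0,1)$ and $d\in\mathbb R$. There is $z\in X_\tau$ which solves the heat equation for $y\ne\xi$ and satisfies $z(0)=z_0$, $\int_0^\tau z(t,\xi)\,dt=d$, and*
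$$
\|z\|_{X_\tau}\le e^{C/\tau+\Lambda(N)}\big(\|z_0\|_{H^1_0}+|d|\big),\qquad \|z(\tau)\|_{H^1_0}\le e^{C/\tau-N^2\tau}\|z_0\|_{H^1_0}.
$$
*If $\Lambda(N)=o(N^2)$ as $N\to\infty$, there is also a solution $z\in X_\tau$ with the same $z_0$ and $d$, and with $z(\tau)=0$.*

**Proof.** We use the classical observability estimate (see [15], [16]): for $0<\tau\le1$ and every finite sequence $(c_n)_{n\ge0}$,
$$
\sum_n|c_n|^2e^{-2\pi^2n^2\tau}\le e^{C/\tau}\int_0^\tau\Big|\sum_nc_ne^{-\pi^2n^2t}\Big|^2dt .
$$
Applied on $(0,\tau/8)$, it gives a family biorthogonal to these exponentials, with $L^2$ norms at most $e^{C/\tau+\pi^2n^2\tau/8}$. Convolve this family with a nonnegative mollifier supported in $(0,\tau/8)$ and normalize. We obtain $\psi_n\in H^1_0(0,\tau/4)$, $n\ge0$, such that
$$
\int\psi_n(t)e^{-\pi^2l^2t}dt=\delta_{nl}\quad(l\ge0),\qquad\|\psi_n\|_{H^1}\le e^{C/\tau+\pi^2n^2\tau/4}.\tag{4.1}
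$$

Let $z^1$ solve the heat equation for $y\ne\xi$ with initial value $z_0$ and with the constant values $0$, $z_0(\xi)$, $0$ at $y=0,\xi,1$. Then $\|z^1\|_{X_\tau}\le C\|z_0\|_{H^1_0}$. Let $\vartheta(t)$ be a smooth function equal to $1$ near $0$ and to $0$ for $t\ge\tau/2$, with $|\vartheta^{(l)}|\le C\tau^{-l}$ for $l\le2$. We set $z=\vartheta z^1+z^2$, where
$$
\partial_tz^2-\partial_y^2z^2=-\vartheta'z^1+F(t)\delta_\xi\quad\text{on }(0,1),
$$
with zero initial and boundary values and with $F\in H^1_0(3\tau/4,\tau)$.

The right-hand side belongs to $H^1(0,\tau;H^{-1})$ and vanishes at $t=0$. The energy estimate for $\partial_tz^2$ therefore gives $z^2\in H^1(0,\tau;H^1_0)$ and
$$
\|z\|_{X_\tau}\le C\tau^{-2}\|z_0\|_{H^1_0}+C\|F\|_{H^1}.\tag{4.2}
$$
On $[0,\tau/2]$ the function $z$ does not depend on $F$. Let $c_n=\int_0^1z(\tau/2,y)\sin\pi ny\,dy$, so that $\sum|c_n|\le C\tau^{-2}\|z_0\|_{H^1_0}$. Take
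$$
F(t)=\gamma\,\psi_0(\tau-t)-\sum_{1\le n\le N}\frac{c_ne^{-\pi^2n^2\tau/2}}{\sin\pi n\xi}\,\psi_n(\tau-t).\tag{4.3}
$$
For every $\gamma$, the modes $n\le N$ of $z(\tau)$ vanish, and the other modes are those of the free evolution of $z(\tau/2)$. This proves the estimate of $z(\tau)$.

Testing the equation with $\varphi$, we find
$$
\int_{\tau/2}^\tau z(t,\xi)\,dt=\xi(1-\xi)\Big(\gamma+\int_0^1\big(z(\tau/2)-z(\tau)\big)\varphi\,dy\Big).
$$
So the condition $\int_0^\tau z(t,\xi)\,dt=d$ determines $\gamma$, and $|\gamma|\le C\tau^{-2}(\|z_0\|_{H^1_0}+|d|)$. The estimate of $\|z\|_{X_\tau}$ follows from (4.1)–(4.3).

If $\Lambda(N)=o(N^2)$, the series (4.3) with $N=\infty$ converges in $H^1_0$, and it gives $z(\tau)=0$. ∎

In the nonlinear problem, put
$$
W(t,y)=w\big(t,\,y+(h(t)-\xi)\varphi(y)\big),\qquad J=1+(h-\xi)\varphi' .
$$
Equation (1.1) becomes
$$
\partial_tW-\partial_y^2W=(J^{-2}-1)\partial_y^2W+J^{-1}(\dot h\varphi-W)\partial_yW,\qquad y\ne\xi.\tag{4.4}
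$$

**Proposition 4.2.** *Let $\xi$ be irrational. There is $C_0\ge1$ with the following property. Suppose that $0<\tau\le1$, $N\ge1$ and*
$$
A:=e^{C_0/\tau+\Lambda(N)}\big(\|W_0\|_{H^1_0}+|h_0-\xi|\big)\le1 .
$$
*Then, for some force $r$, there is a solution on $(0,\tau)$ with data $(W_0,h_0)$ such that*
$$
h(\tau)=\xi,\qquad\|W\|_{X_\tau}\le A,\qquad\|W(\tau)\|_{H^1_0}\le\tfrac12A\big(A+e^{-N^2\tau}\big).
$$

**Proof.** Take $z$ from Proposition 4.1 with $z_0=W_0$ and $d=\xi-h_0$. Set $v=z(\cdot,\xi)$ and $h=h_0+\sigma\int_0^tv$. Then $h(\tau)=\xi$.

Let $A'$ be the bound for $\|z\|_{X_\tau}$ in Proposition 4.1. We have $\|h-\xi\|_{C^1}\le CA'$ and $A'\le e^{C-C_0}A$, so $A'$ is small if $C_0$ is large. Consider the right-hand side of (4.4) as a map from the ball $\|W\|_{X_\tau}\le2A'$ into $L^2$. It is bounded by $CA'^2$ and has Lipschitz constant at most $CA'$.

The heat equation with zero values at $t=0$ and at $y=0,\xi,1$ has a solution operator $L^2\to X_\tau$ which is bounded uniformly in $\tau\le1$. The contraction principle gives a solution $W$ of (4.4) with the same initial and boundary values as $z$, and with $\|W-z\|_{X_\tau}\le CA'^2$. Hence
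$$
\|W(\tau)\|_{H^1_0}\le CA'^2+A'e^{-N^2\tau}.
$$
Enlarging $C_0$ finishes the proof. ∎

**Proof of Theorem 1.1.** (i) Set
$$
N_m=(3/2)^{m/2},\qquad E_m=\Lambda(N_m)+C_0N_m,\qquad S_m=\sum_{l\ge0}2^{-l}E_{m+l},\qquad\tau_m=\frac{S_{m+1}}{N_m^2}.
$$
Group the indices $m$ according to the interval $[q_k,q_{k+1})$ which contains $N_m$. By (1.5) and Condition 1,
$$
\sum_m\frac{\Lambda(N_m)}{N_m^2}\le3\sum_k\frac{\log q_{k+1}}{q_k^2}<\infty .
$$
Therefore
$$
\sum_m\frac{S_m}{N_m^2}\le\sum_{l\ge0}\Big(\frac34\Big)^l\sum_m\frac{E_m}{N_m^2}<\infty ,
$$
and so $\sum\tau_m<\infty$. Note also that $\tau_m\ge1/N_m$ and $S_{m+1}=2(S_m-E_m)$.

Choose $m_0$ with $\sum_{m\ge m_0}\tau_m\le\min(T,1)$. We apply Proposition 4.2 with $(\tau,N)=(\tau_m,N_m)$ successively for $m=m_0,m_0+1,\dots$. Let $D_m$ be the value of $\|W\|_{H^1_0}+|h-\xi|$ at the beginning of step $m$, and let $A_m$ be the corresponding value of $A$.

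For small $\epsilon$ we have $D_{m_0}\le e^{-S_{m_0}}$. If $D_m\le e^{-S_m}$, then
$$
A_m\le e^{E_m-S_m}=e^{-S_{m+1}/2},\qquad D_{m+1}\le\tfrac12A_m\big(A_m+e^{-S_{m+1}}\big)\le e^{-S_{m+1}} .
$$
Thus the construction continues indefinitely, and $\sum A_m<\infty$. The functions $W$, $v$ and $h$ are continuous at the junctions. The pieces therefore form a strong solution which stops at $\xi$ at the time $\sum_{m\ge m_0}\tau_m$. We continue it by rest up to $T$.

(ii) Choose a smooth $v$ with $v(0)=w_0(h_0)$ and $v=0$ for $t\ge1$, such that $h=h_0+\sigma\int_0^tv$ stays in $(0,1)$ and $h(1)=\xi$. The two Dirichlet problems for the Burgers equation have global strong solutions, since the maximum principle bounds $w$. The energy identity gives
$$
\int_1^\infty\|\partial_xw(t)\|_{L^2}^2\,dt\le\tfrac12\|w(1)\|_{L^2}^2 .
$$
So $\|w(t)\|_{H^1_0}\le\epsilon$ at some time $t\ge1$, and we apply (i). ∎

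## 5. Appendix

**Proof of Corollary 1.3.** We construct the partial quotients $e_k$ of $\xi$ inductively. Any finite number of them may be prescribed, which gives density. The vectors $P_k=(p_k,q_k-p_k)$ satisfy
$$
P_{k+1}=e_{k+1}P_k+P_{k-1}.
$$
The entries of $P_k$ are coprime, so the closed curve $\{tP_k:t\in\mathbb R\}$ is $C/q_k$-dense in $\mathbb R^2/\mathbb Z^2$. By (3.2), as $e$ runs over any $q_k^2$ consecutive integers, the points $eP_k/\sqrt2$ are also $C/q_k$-dense. Hence we can choose $e_{k+1}$ with
$$
\exp(\gamma_kq_k^2)\le e_{k+1}\le\exp(\gamma_kq_k^2)+q_k^2
$$
in such a way that $P_{k+1}/\sqrt2$ is within $C/q_k$ of $\frac{2\sigma-1}4(1,1)$ modulo $\mathbb Z^2$.

For the resulting number $\xi$ we have $\log q_{k+1}=\gamma_kq_k^2+O(\log q_k)$. Since $q_k\xi-p_k\to0$, both left-hand sides in (1.4) tend to $1$ along $n=q_k$. So Condition 2(c) holds with $m=1$ and $\delta=1/2$, and Theorem 1.2 applies.

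If $\gamma_k\to0$, then $\Lambda(N)=o(N^2)$ by (1.5). The last assertion of Proposition 4.1, with the force $r=M\partial_tz(\cdot,\xi)-[\partial_yz]$, gives the null controllability of the linearized system in every time. ∎
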